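# Full-Horizon Hypervolume Planning: An Approximation Scheme for Independent Designs with Partial Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective Bayesian optimization with decoupled or multi-fidelity evaluations is a sequential decision problem, but acquisition functions such as the Hypervolume Knowledge Gradient plan only one step of it. We show that the whole problem can be solved to any fixed accuracy in polynomial time when designs have independent, finitely supported priors. For objectives in $[0,1]$ and fixed numbers of objectives, information sources per design, workers and recommended designs, our policy comes within an additive $\varepsilon$ of the Bayes-optimal expected hypervolume, using $1+\varepsilon$ times the budget. The result covers a shared budget with arbitrary costs, and asynchronous workers that each have comparable evaluation times. Independent objectives may be re-measured without limit under noise with a bounded number of values, and the benchmark policy may interleave designs in any way. With a shared budget and unit costs, no extra budget is needed. This gives an additive approximation scheme for classical budgeted learning with Bernoulli observations, where earlier guarantees lose a constant factor. We extend the scheme to well-conditioned, short-range Gaussian process priors on a grid, with single-use evaluations and error relative to the range of the field. The constants are too large for practical use.

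## 1. Introduction

In many design problems, the objectives can be measured separately and at several fidelities. In neural architecture search, for example, latency can be measured quickly on a device while accuracy is measured slowly on a cluster. The experimenter must decide which quantity to measure, on which design, and at what time. Daulton et al. (2023) cast these choices as one Bayesian decision problem. Their Hypervolume Knowledge Gradient (HV-KG) selects the measurement that would be most useful if the experiment ended immediately afterwards.

The policy one would like to follow is optimal for the entire budget. Partial information can make the two very different, since one objective of a design may be worth knowing only if another is measured later. The optimal policy may screen many designs cheaply, set some aside, and return to them after an expensive measurement disappoints. Its state space is exponential in the number of designs even when they are independent.

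We show that, for independent designs, this complexity can be avoided at an arbitrarily small loss. Only a bounded number of designs ever receive expensive measurements, and these finalists can be sorted into a bounded number of types. Cheap measurements act as a supply of finalists. We prove that any adaptive way of producing this supply can be matched by rules that treat each design separately, and that a linear program finds such rules.

**Contributions**

1. We give an additive approximation scheme, with $1+\varepsilon$ times the budget, for the full-horizon problem with independent designs or small independent blocks of designs. It covers decoupled, multi-fidelity and asynchronous evaluation, and unlimited noisy replication, under Assumptions 2.1 and 2.2 (Theorem 6.1).
2. We remove the extra budget for one worker and equal costs. This includes Bayesian ranking and selection with Bernoulli observations (Corollary 6.2).
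3. We extend the scheme to well-conditioned, short-range Gaussian process (GP) priors on a grid with single-use evaluations (Theorem 6.3).

## 2. Preliminaries

### 2.1. Multi-Objective Optimization

Each design $x$ has an objective vector $f(x)\in[0,1]^M$, to be maximized. The hypervolume $\mathrm{HV}(Y)$ of a finite set $Y$ is the volume of $\bigcup_{y\in Y}[0,y]$. Translating this region by $-\rho\mathbf 1$ pushes at most $M\rho$ of its volume out of the positive orthant. Hence

$$\text{moving every coordinate by at most }\rho\text{ changes HV by at most }M\rho. \tag{1}$$

### 2.2. Bayesian Model

Designs are grouped into *blocks*, and the basic case is one design per block. Block $i$ has a latent variable $\omega_i$ with a finitely supported prior. Different blocks are independent. A block contains at most $K$ designs, whose objective vectors are functions of $\omega_i$, and at most $K$ *sources*.

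A source $e$ has a duration $c_e>0$ and belongs to one of $W$ workers. A *call* to $e$ occupies that worker for time $c_e$, cannot be interrupted, and then returns an output. Given $\omega_i$, outputs are independent and follow finite laws that depend on the source. Each source is either *single-use* or *repeatable*. The input $I$ lists all these data as rational numbers.

A policy starts calls on idle workers, using the outputs received so far. It never starts a call that would miss the deadline. At the deadline it recommends a set $X$ of at most $N$ designs, and its value is $\mathbb E[\mathrm{HV}(f(X))]$. Let $\mathrm{OPT}$ be the supremum of the value over all policies with deadline $1$. This is the expected true hypervolume, the utility discussed in Appendix C of Daulton et al. (2023).

### 2.3. Evaluations with Partial Information

A source may report one objective, a low-fidelity proxy, or several objectives together. For $W=1$, durations are costs charged to a shared budget. This is the setting of competitive decoupling and multi-fidelity optimization. The case $W>1$ models non-competitive decoupling.

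**Assumption 2.1.** Either $W=1$, or the durations of the sources belonging to any one worker differ by a factor of at most $\kappa$.

Different workers may have arbitrarily different speeds.

**Assumption 2.2.** A block with a repeatable source contains one design, and its latent variable consists of $M$ independent components. Objective $m$ depends only on component $m$, and each source depends on only one component. A repeatable source of component $m$ takes at most $K$ values, all in $[0,1]$, and has conditional mean $f^{(m)}$.

Thus noisy measurements of an objective can be repeated without limit. Blocks with only single-use sources may have any internal dependence.

## 3. Related Work

The Knowledge Gradient originated in Bayesian ranking and selection (Frazier et al., 2008). Daulton et al. (2023) and Buckingham et al. (2023) adapt it to decoupled objectives. Jiang et al. (2020) and Belakaria et al. (2024) develop practical methods with longer lookahead. These works do not give a polynomial-time guarantee against the optimal policy for a general finite budget. Tu et al. (2023) obtain greedy guarantees for coupled evaluations and raise the decoupled case as a direction for further work.

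With one objective, our problem contains budgeted learning (Madani et al., 2004). Guha and Munagala (2013) give a $(3+\varepsilon)$-approximation. Guha (2026) approaches a fraction $1-1/e$ of a linear programming bound for long horizons, using a logarithmic truncation like that of Lemma A.1. These guarantees are multiplicative, whereas ours is additive and can be made arbitrarily small.

The closest approximation schemes concern adaptive ProbeMax (Fu et al., 2018; Segev and Singla, 2021), where one probe reveals an item completely. They build on the block-adaptive policies of Bhalgat et al. (2011). We borrow their idea of enumerating a decision tree of bounded size. Their arguments concern items that are probed once. In our setting an item may be suspended and resumed any number of times, so the states of all unfinished items carry information. Lemmas B.1 and B.2 address this difficulty.

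We also use the single-arm linear programs of Guha and Munagala (2013), random delays in scheduling (Leighton et al., 1994), shifted partitions (Hochbaum and Maass, 1985), and the IMS localization identity (Simon, 1983).

## 4. The Cost of One-Step Lookahead

A variant of a familiar example (Frazier and Powell, 2010) shows that one-step lookahead can lose almost everything. Take $M=2$, $N=W=1$, and exact decoupled evaluations of unit cost. Fix $\varepsilon<1/3$ and an integer $C\ge1$. There are three kinds of designs:

- One design is known to have objectives $(1,\varepsilon)$.
- There are $n=\lceil4\varepsilon^{-2}\ln(1/\varepsilon)\rceil$ candidates with independent Bernoulli$(\varepsilon/2)$ objectives.
- There are $2Cn$ decoys with first objective $1$ and second objective Bernoulli$(\varepsilon/(2Cn))$.

Evaluating all candidates costs $2n$ and has value at least $1-\varepsilon$. However, one evaluation of a candidate cannot change the recommendation, so its HV-KG is zero. Unevaluated decoys have positive HV-KG until one succeeds. With budget $2Cn$, HV-KG therefore has value at most $2\varepsilon$.

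## 5. A Planning Approach

Fix a rational $\varepsilon\le1/10$. Constants in $O(\cdot)$ may depend on $M,N,K,W$. The parameters introduced below are set in Appendix A.1. Their values do not depend on the number of blocks or on the priors.

### 5.1. Separating Short and Long Calls

At a loss of $O(\varepsilon)$, we may make two restrictions (Lemmas A.1 and A.2). First, a source of duration $c$ is called at most

$$R(c)=\left\lceil \frac{M^2}{2\varepsilon^2}\ln\frac{2}{\varepsilon c}\right\rceil$$

times. Second, every source is either *short*, with $c\le\delta$, or *long*, with $c>\Delta$, where $\delta$ is far smaller than $\Delta$.

The *state* of a block records the histogram of outputs of each source, and it determines the posterior. To *close* a block is to make all its remaining short calls. This takes time at most $\bar\delta=K\sup_{c\le\delta}cR(c)$, which tends to zero with $\delta$.

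A *finalist* is a block that receives a long call or contains a recommended design. A policy with deadline $1$ has at most $L=N+\lceil W/\Delta\rceil$ finalists.

### 5.2. Types

Round objectives down to multiples of $\varepsilon/M$. Round each long duration $c_e$ up to a multiple $\hat c_e$ of $\varepsilon\Delta$, so that $\hat c_e\le(1+\varepsilon)c_e$.

Put $\alpha=\varepsilon/L$. To round a law on a set of size $q$, replace it by a law with probabilities in multiples of $1/\lceil q/\alpha\rceil$, without enlarging its support. This can be done within total variation $\alpha$.

The *type* of a state with no short calls remaining is defined recursively. It consists of:

- the rounded posterior law of the block's rounded objective vectors;
- for each long source that can still be called, its index, worker and rounded duration, and the rounded law of the type after one more call.

The recursion has depth at most $KR(\Delta)$. The number of possible types is therefore at most some $T$ that does not depend on $\delta$. Write $\theta_i$ for the random type of block $i$ just after closing.

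A type is *wanted* while fewer than $L$ closed blocks have had that type. A closing that produces a wanted type is a *hit*. There are at most $S=LT$ hits. An unclosed block is *hot* if the conditional probability that $\theta_i$ is wanted is at least $\eta$.

The policy begins with an **opening phase**, in which it closes hot blocks one at a time until none remains. The hits form the initial stock of finalists. Let $U_0$ be the set of types still wanted. Every untouched block then satisfies

$$\Pr(\theta_i\in U_0)<\eta. \tag{2}$$

### 5.3. Plans

We next define a finite game played with *items*, which are idealized blocks known only through their types. It starts with the initial stock and has four moves.

- **Draw** a type $\theta$ that can occur in the instance. This adds $\min\{L,\mathrm{Poisson}(\gamma)\}$ new items of that type.
- **Start** a long call listed in an item's type, on a worker with no uncollected call. At most $L$ starts are allowed.
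- **Collect** a started call. The item takes a new type, sampled from the law recorded in its current type.
- **Stop** and recommend at most $N$ designs of the items. The payoff is the expected hypervolume when the items independently follow their recorded laws.

A *node* is a sequence of moves and outcomes. Let $\mathcal T$ be the tree of nodes with fewer than $D$ moves. A *plan* $\Gamma$ is a subtree that chooses one move at each of its nodes, contains every outcome of that move, and stops at its leaves. Write $\mathrm{val}(\Gamma)$ for its expected payoff.

We write $v^-$ for the parent of $v$, and $u\preceq v$ if $u$ lies on the path to $v$. A node is *open* unless $W=1$ and a call is uncollected.

### 5.4. Rules

Draws must be supplied by short calls. A *rule* for an untouched block specifies short calls to make at each open node, before the move there. It may use private randomness and that block's earlier outputs, but no outputs of other blocks. Once all short calls are made, it may *deliver* the block if $\theta_i\in U_0$. A delivered block is ignored by its rule at all later nodes.

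Given independent rules for all untouched blocks, run them along the path to $v$. Let $\hat a_v(\theta)$ be the expected number of deliveries of type $\theta$ at $v$. Let $\hat\ell_v(w)$ be the expected duration of the calls made on worker $w$ at $v$.

## 6. Computing a Near-Optimal Policy

### 6.1. Feasibility via Linear Programming

A plan is *feasible* if there are rules and times $t_v$, with $t_{\mathrm{root}^-}=0$, such that

$$
\begin{aligned}
&t_{v^-}\le t_v\le1+\varepsilon,\qquad \hat\ell_v(w)\le t_v-t_{v^-}+3\beta,\qquad \hat a_v(\theta)\le A,\\
&t_v-t_u\ge\hat c_e\quad\text{if $v$ collects a call to $e$ started at $u$},\\
&\textstyle\sum_{u\preceq v}\hat a_u(\theta)\ge(k-2)\gamma\quad\text{if $v$ makes the $k$th draw of $\theta$ on its path}.
\end{aligned}\tag{3}
$$

This is a linear program. For each block, node and state, introduce the probabilities of making each call, of delivering, and of passing on. Impose flow conservation, with each child receiving the full flow passed on by its parent. Every rule gives such a flow, and normalizing a flow gives a rule. The quantities $\hat a$ and $\hat\ell$ are linear in these variables.

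### 6.2. Execution

After the opening phase, the policy enumerates all plans and selects a feasible one of largest value. At node $v$, it runs the rules for time $t_v-t_{v^-}+5\beta$, using the schedule of Lemma B.3, and then makes the move.

A block of type $\theta$ delivered at $v$ receives an independent uniform mark in

$$\Big(\textstyle\sum_{u\prec v}\hat a_u(\theta),\ \sum_{u\preceq v}\hat a_u(\theta)\Big].$$

The first two draws of each type return nothing. For $k\ge3$, the $k$th draw returns the blocks of that type with marks in $((k-3)\gamma,(k-2)\gamma]$, up to $L$ of them.

Starts are real calls. At a collect, the policy couples the block's real new type maximally with the plan's outcome. If a coupling or a schedule fails, it recommends nothing.

### 6.3. Guarantees

**Theorem 6.1.** *Under Assumptions 2.1 and 2.2, for every $\varepsilon\in(0,1)$ there is a randomized policy with deadline $1+\varepsilon$ and value at least $\mathrm{OPT}-\varepsilon$. Its total computation time is $g\cdot|I|^{O(K^2)}$, where $g$ depends only on $\varepsilon,M,N,K,W,\kappa$.*

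**Corollary 6.2.** *If in addition $W=1$ and every call has duration $1/B$ for an integer $B$, the same guarantee holds with at most $B$ calls.*

For $M=N=1$ and one repeatable Bernoulli source per design, this is the problem of finding the best of $n$ coins with $B$ tosses.

For the GP result, take $n\ge2$ designs in $\mathbb Z^d$, with distances in the maximum norm. The vectors $Y(x)\in\mathbb R^K$ are jointly Gaussian, with arbitrary mean $\mu$ and covariance $\Sigma$. The objectives are the first $M$ coordinates of $Y(x)$, clipped to $[0,1]$. Each design has at most $K$ single-use sources, and each source reveals one coordinate. Noisy measurements and proxies are represented by further coordinates.

**Theorem 6.3.** *Suppose that Assumption 2.1 holds and that, for some $\sigma>0$,*

$$\Sigma\succeq\frac{\sigma^2}{K}\mathrm{Id},\qquad \|\Sigma(x,x')\|\le\frac{K\sigma^2}{(1+|x-x'|)^{d+1}}. \tag{4}$$

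*For fixed $\varepsilon,d,M,N,K,W,\kappa$, there is a polynomial-time randomized policy, in the real-arithmetic model, with deadline $1+\varepsilon$ and value at least $\mathrm{OPT}-\varepsilon(1+\sigma\sqrt{\ln n})$.*

Condition (4) holds for independent Matérn objectives with fixed hyperparameters on arbitrarily large grids, observed exactly or with a fixed positive noise level. These kernels have positive spectral densities and decay exponentially. The quantity $\sigma\sqrt{\ln n}$ is the scale of the largest fluctuations of the field.

## 7. Discussion

The proof also describes what a nearly optimal experiment looks like. Each design is screened by its own rule, and outputs need to be shared between designs only a bounded number of times. This bound depends on neither the number of designs nor the budget.

The results have clear limits. The error is additive and $N$ is fixed. The function $g$ grows at least like a tower of exponentials in our construction, and we report no experiments. Unlimited replication of biased proxies or of Gaussian measurements is not covered, nor are general kernels. Removing these restrictions and obtaining usable constants remain open.

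## A. Algorithm Details

### A.1. Choice of Parameters

Given $\Delta$, Section 5 determines $L,\alpha,T,S$. Set

$$A=S/\varepsilon,\qquad \gamma=\varepsilon/T,\qquad D=\lceil 2L+A/\gamma+T+1\rceil,\qquad \beta=\gamma/(5D).$$

These determine an upper bound $Z$ on $|\mathcal T|$. Next choose $\eta\le1/4$ so small that $\eta ZDTA\le\varepsilon$ and Lemma B.2 holds. In particular, $\eta S\le\varepsilon$. Finally choose $\delta=\delta(\Delta)<\Delta/\kappa$, with $\kappa=1$ if $W=1$, so small that

$$\bar\delta\le\eta,\qquad \bar\delta\,\big(S/(\eta\varepsilon)+L+2\big)\le\beta, \tag{5}$$

and Lemma B.3 holds. Each parameter depends only on those chosen before it. When $W>1$, no worker has both short and long sources.

### A.2. Reductions

Sources with $c_e>1$ are discarded. When a call is *simulated*, the real worker stays idle for its duration.

**Lemma A.1.** *Allowing at most $R(c_e)$ calls to each source $e$ reduces OPT by $O(\varepsilon)$.*

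*Proof.* Run any policy. When a repeatable source $e$ completes its $R(c_e)$th call, freeze its component. Sample a copy of that component from its posterior, and answer all its pending and later calls from the copy. By Assumption 2.2, the simulated run has the original law, with the copy as the true component.

Let $\bar y_e$ be the average of the first $R(c_e)$ outputs of $e$. Condition on the latent variable and the history before the first call to $e$. Hoeffding's inequality gives

$$\Pr\big(e\text{ causes a freeze and }|\bar y_e-f^{(m)}|>\varepsilon/M\big)\le\varepsilon c_e\Pr(e\text{ is called}).$$

The same bound holds for the copy, which has the same posterior at the freeze. Since $\sum_ec_e\Pr(e\text{ is called})\le W$, all real and simulated objectives agree within $2\varepsilon/M$, except with probability $2W\varepsilon$. Apply (1). ∎

**Lemma A.2.** *Let $\Delta_0=1$ and $\Delta_{j+1}=\delta(\Delta_j)$. Choose $j$ uniformly from $\{0,\dots,\lceil1/\varepsilon\rceil-1\}$, and delete every block with a duration in $(\Delta_{j+1},\Delta_j]$. The expected loss in OPT is at most $NK\varepsilon$.*

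*Proof.* Run any policy, simulating the deleted blocks from their priors. The law of this run does not depend on $j$. A block is deleted for at most $K$ values of $j$. Hence a recommended design is lost with probability at most $NK\varepsilon$. ∎

The policy samples $j$ and uses $\Delta=\Delta_j$ and $\delta=\Delta_{j+1}$.

## B. Theoretical Results

### B.1. Preliminaries

We use the following form of Le Cam's (1960) inequality.

**Poisson approximation.** *Let independent random vectors each equal zero or a standard basis vector, the $i$th being nonzero with probability $q_i$. Their sum is within total variation $\sum_iq_i^2$ of a vector of independent Poisson variables with the same means.*

For one vector, the distance is at most $q_i(1-e^{-q_i})\le q_i^2$. Coupling the vectors separately gives the general case.

Fix a policy $\pi$ with deadline $1$ for the reduced instance. Condition on the outcome of the opening phase, and let $V$ be the conditional value of $\pi$. Lemma B.1 converts $\pi$ into a random plan. Lemma B.2 shows that this plan is usually feasible, and Lemma B.3 executes any feasible plan.

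### B.2. Proofs

A *step* is an adaptive sequence of short calls on one block, possibly ending in its delivery. A step from state $s$ is *cautious* if every type $\theta$ it can deliver lies in $U_0$ and satisfies $\Pr(\theta_i=\theta\mid s)<\eta$.

**Lemma B.1.** *There is a random plan $\Gamma$, with times $t_v$ and nonnegative numbers $a_v(\theta),\ell_v(w)$, such that:*

*(i) $\mathbb E\,\mathrm{val}(\Gamma)\ge V-O(\varepsilon)$.*

*(ii) The times satisfy the conditions on times alone in (3). Also $\ell_v(w)\le t_v-t_{v^-}+\beta$ and $a_v(\theta)\le A$, and $\sum_{u\preceq v}a_u(\theta)\ge(k-1)\gamma$ at the $k$th draw of $\theta$.*

*(iii) The tree is generated by taking cautious steps at open nodes and passing a copy of the block states to each child. Each step samples its outputs afresh from the block's posterior predictive law. It adds its durations to $\ell_v$ and its delivery probabilities, which total less than $\eta$, to $a_v$. Delivered blocks receive no further steps on that branch.*

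*Proof.* **A reference run.** Slow the clock of $\pi$ by a factor $1+\varepsilon$, and generate each short output when its call starts. Add the following closings, off the clock.

- When $\pi$ requests a short call on an unclosed block, make the call and close the block if it is then hot.
- When $\pi$ is about to make an unclosed block a finalist, close it.

Regard each of these operations as one step, which delivers the block if it is a hit. Later short requests on closed blocks are answered from the record. The value is still $V$.

The wanted set only shrinks, so no unclosed block is hot between steps. Every step is therefore cautious. If $p(\theta)$ is its conditional probability of a hit of type $\theta$, then $p=\sum_\theta p(\theta)<\eta$. There are at most $S$ hits, so

$$\mathbb E\sum_{\text{steps}}p\le S. \tag{6}$$

**Playing the game.** We keep two records of each block: a physical record, and a virtual one that drives the reference run. Initially they agree. Take independent unit-rate Poisson processes $\Pi_\theta$ on $(0,\infty)$, each divided into cells of length $\gamma$. When the reference run takes a step on a block whose records are still being kept equal, proceed as follows.

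1. Perform the step on the physical record, updating $a_v$ and $\ell_v$ as in (iii).
2. For each $\theta$, read the next interval of length $p(\theta)$ of $\Pi_\theta$. On entering a new cell, draw $\theta$. The outcome of this move is the number of points in the whole cell, capped at $L$.
3. If no point was read and the physical step was not a hit, copy its outputs to the virtual record.
4. If no point was read and the physical step was a hit, sample the virtual outputs conditionally on no hit. Call the block a *ghost*. Its later steps are sampled only virtually.
5. If exactly one point was read, from $\Pi_\theta$, sample the virtual outputs conditionally on a hit of type $\theta$. The block is then closed in the virtual record.

Bind each new finalist to an unused item of the same type. Start and collect its long calls at the times when $\pi$ does. At a collect, use a maximal coupling to generate a virtual output whose resulting type equals the outcome of the move. Stop with the recommendation of $\pi$. Each $t_v$ is the time of the move on the slowed clock.

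Abort, by stopping with the empty set, if any of the following occurs:

- (a) a step reads two or more points;
- (b) a ghost has a hit;
- (c) a coupling fails;
- (d) the next step would raise the total of all $a_v(\theta)$ along the path above $A$;
- (e) physical steps have closed more than $S/(\eta\varepsilon)$ hot blocks.

Before an abort, every virtual hit after the opening phase corresponds to a distinct point in a drawn cell. So the number of items of type $\theta$ received is at least the smaller of $L$ and the number of virtually closed blocks of that type. There are at most $L$ finalists, so an unused item is always available. There are at most $A/\gamma+T$ draws, and hence at most $D$ moves.

**The value of the play.** Compare this process with an ideal version in which item 2 is replaced by an independent hit indicator with exact probabilities $p(\theta)$, and nothing aborts. Its virtual record has exactly the law of the reference run. Indeed, items 3 and 4 together produce the correct conditional law given no hit.

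The virtual run does not use unread Poisson points. Poisson approximation and (6) therefore couple the two versions, up to an abort of kinds (b)–(e), with failure probability at most $\mathbb E\sum p^2\le\eta S$. This also accounts for (a).

It remains to bound the other aborts in the ideal version.

- The expected number of ghosts is at most $S$. When a ghost is created, the probability that its type is currently wanted is less than $\eta$, because conditioning on no hit only lowers that probability. Thus (b) has probability at most $\eta S$.
- Event (c) has probability at most $L\alpha=\varepsilon$.
- Event (d) has probability at most $\varepsilon$, by (6) and Markov's inequality.
- Each physical closing of a hot block is a hit with probability at least $\eta$. Their expected number is at most $S/\eta$, so (e) has probability at most $\varepsilon$.

At the stop, the blocks are conditionally independent. By (1), rounding the objectives and their laws costs at most $\varepsilon+N\alpha$. The expected payoff is therefore at least $V-O(\varepsilon)$.

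The times satisfy (ii), since $(1+\varepsilon)c_e\ge\hat c_e$. The short calls that $\pi$ starts on one worker during $[t_{v^-},t_v]$ have total duration at most $t_v-t_{v^-}+\delta$. Closings add at most $\bar\delta(S/(\eta\varepsilon)+1+L)$. Inequality (5) gives the bound on $\ell_v$. The bounds on $a_v$ follow from (d) and item 2. Steps occur only at open nodes, because a lone worker does nothing else during a long call.

**Branching.** At each move, make one copy of the process for every possible outcome, and continue the copies independently. The resulting tree is a plan $\Gamma$ satisfying (ii) and (iii).

The outcome law of a move depends only on its node. By induction on depth, the original play reaches $v$ and makes a given move there with the probability that $\Gamma$ contains this node and move, multiplied by the outcome probabilities along the path. Hence $\mathbb E\,\mathrm{val}(\Gamma)$ equals the expected payoff of the play. ∎

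**Lemma B.2.** *For sufficiently small $\eta$, the plan in Lemma B.1 is feasible with probability at least $1-\varepsilon$.*

*Proof.* Extend $a$ and $\ell$ by zero to all of $\mathcal T$. Fix weights $\lambda_v(\theta),\nu_v(w)\in[0,1]$ with $\sum_{v,\theta}\lambda_v(\theta)\le1$.

Let $h^i_v(s)$ be the supremum of

$$\sum_{u\succeq v}\big(\lambda_u\cdot\hat a_u-\nu_u\cdot\hat\ell_u\big)$$

over rules for block $i$ alone that start at node $v$ in state $s$ and consist of cautious steps. Set $h^i_v=0$ for a delivered block. Let $H(\lambda,\nu)=\sum_ih^i_{\mathrm{root}}(\varnothing)$.

Such a rule delivers a given type $\theta$ at a given node with probability at most $\eta$. To see this, condition on the first step along the path that can deliver $\theta$. At the start of that step, the probability of $\theta_i=\theta$ is below $\eta$. Since doing nothing is allowed,

$$0\le h^i_v(s)\le\eta\sum_{u\succeq v}\sum_\theta\lambda_u(\theta). \tag{7}$$

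Generate the tree one step at a time. Call a node *active* if it has been created but has not yet made its move. Let $H_i$ be the sum of $h^i_v$ over active nodes, evaluated at the current states of block $i$. Active nodes have disjoint subtrees, so (7) gives $0\le H_i\le\eta$.

Replacing a node by its children cannot increase $H_i$, because a rule may pass on immediately and then follow a separate continuation in each child. Now consider a step on block $i$ that adds $y$ to $\lambda\cdot a$, adds $z$ to $\nu\cdot\ell$, and changes $H_i$ to $H_i'$. We have $y,z\in[0,\eta]$. A rule may begin with this step, so

$$\mathbb E[H_i'+y-z\mid\text{past}]\le H_i. \tag{8}$$

Put $\xi=\sqrt\eta$. For $x',y',z'\in[0,\xi]$, bounding the derivative of the logarithm gives

$$(1+x')\exp\!\Big(\frac{y'}{1+2\xi}-\frac{z'}{1-\xi}\Big)\le1+x'+y'-z'.$$

Apply this with $(x',y',z')=(H_i',y,z)/\xi$. By (8), the process

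$$\exp\!\Big(\frac1\xi\Big[\frac{\lambda\cdot a}{1+2\xi}-\frac{\nu\cdot\ell}{1-\xi}\Big]\Big)\prod_i\Big(1+\frac{H_i}{\xi}\Big)$$

is a supermartingale. It starts at a value of at most $\exp(H(\lambda,\nu)/\xi)$.

The sum of all coordinates of $(a,\ell)$ is at most $Q=Z(TA+3W)$. The bracket therefore differs from $\lambda\cdot a-\nu\cdot\ell$ by at most $2\xi Q$. If $2\xi Q\le\beta/2$, Markov's inequality yields

$$\Pr\big(\lambda\cdot a-\nu\cdot\ell>H(\lambda,\nu)+\beta\big)\le e^{-\beta/(2\sqrt\eta)}. \tag{9}$$

Take a union bound over weights on the grid of mesh $1/\lceil Q/\beta\rceil$. The size of this grid does not depend on $\eta$, so the total failure probability is at most $\varepsilon$ for small $\eta$.

For arbitrary weights, round $\lambda$ down and $\nu$ up to the grid. This does not increase $H$, and it changes $\lambda\cdot a-\nu\cdot\ell$ by at most $\beta$. Thus, with probability at least $1-\varepsilon$, all admissible weights satisfy

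$$\lambda\cdot a-\nu\cdot\ell\le H(\lambda,\nu)+2\beta. \tag{10}$$

The pairs $(\hat a,\hat\ell)$ attainable by independent randomized rules form a polytope, being a Minkowski sum of one polytope per block. The maximum of $\lambda\cdot\hat a-\nu\cdot\hat\ell$ over it is at least $H(\lambda,\nu)$. Apply the minimax theorem to (10), with the coordinates of $(\lambda,\nu)$ summing to one. It gives rules with

$$\hat a\ge a-2\beta,\qquad\hat\ell\le\ell+2\beta$$

in every coordinate.

By randomly replacing deliveries with permanent inactivity, we may also arrange that $\hat a\le a\le A$. Since $2\beta D\le\gamma$, Lemma B.1(ii) now implies (3). ∎

**Lemma B.3.** *For sufficiently small $\delta$, every feasible plan can be executed within time $1+2\varepsilon$, with expected hypervolume at least $\mathrm{val}(\Gamma)-O(\varepsilon)$.*

*Proof.* Sample the outputs and private randomness of each block in advance. The calls and deliveries of its rule are then defined at every node, whether or not that node is reached. They are independent across blocks.

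**Scheduling.** Fix an open node and put $\tau=t_v-t_{v^-}$. Each worker has expected load at most $\tau+3\beta$.

If $W=1$, process the blocks consecutively. Each takes time at most $\bar\delta$, so the total has variance at most $3\bar\delta$. It exceeds $\tau+5\beta$ with probability at most $3\bar\delta/(4\beta^2)$.

If $W>1$, let $d_w\le\delta$ be the largest duration on a worker $w$ with short sources. A block makes at most $KR(d_w/\kappa)$ calls on that worker. Divide the worker's time into frames of length $F_w=\sqrt{d_w}$.

Give each block an independent release time, uniform on $[0,\tau+4\beta]$. Its first call is ready at that time. After a call on worker $w$, its next call is ready $2F_w$ later than the previous ready time. Run every call in the first frame of its worker that begins at or after its ready time.

If no frame overflows, each call finishes before its successor is ready. All calls then finish by

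$$\tau+4\beta+2K\sum_wR(d_w/\kappa)\sqrt{d_w}\le\tau+5\beta$$

for small $\delta$.

Each block contributes at most one call to a frame. The load of a frame is thus a sum of independent terms in $[0,d_w]$, with mean at most

$$F_w\frac{\tau+3\beta}{\tau+4\beta}\le F_w(1-\beta/3).$$

By Bernstein's inequality, the frame overflows with probability at most $\exp(-\beta^2/(18\sqrt{d_w}))$. There are at most $4/\sqrt{d_w}$ frames on worker $w$.

In both cases, small $\delta$ makes the probability of an overrun at any node of $\Gamma$ at most $\varepsilon$. Adding $5\beta$ at each node only lengthens the intervals between starts and collects, so long calls finish in time. The total time is at most $1+\varepsilon+5\beta D\le1+2\varepsilon$.

**Value.** For the analysis, ignore overruns, and continue after a failed coupling with outcomes sampled from the plan's laws.

Fix a leaf. Along its path, each block is delivered at most once, with probability $q_i<\eta$ by (2). Also $\sum_iq_i\le DTA$. The delivery counts, indexed by node and type, are therefore within total variation $\eta DTA$ of independent Poisson variables with means $\hat a_v(\theta)$.

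For exactly Poisson counts, the marks form independent unit-rate Poisson processes. By (3), the interval needed for each draw has been covered when that draw is made. Apart from the first two draws of each type, the draws then have the laws prescribed by the game. Forcing those first draws to be empty changes the law of the game by at most $2\gamma T=2\varepsilon$.

Now condition on all short outputs, private randomness and marks. Every item is a distinct closed block, and these blocks independently follow their posteriors. Each collect therefore has exactly the prescribed outcome law, and its coupling fails with probability at most $\alpha$.

Summing over leaves, the law of the final node is within $Z\eta DTA+2\varepsilon\le3\varepsilon$ of its law under the plan. Overruns and failed couplings together have probability at most $2\varepsilon$. At the stop, the rounded laws introduce an error of at most $N\alpha$. Objectives were rounded down, which can only underestimate hypervolume. ∎

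**Theorem 6.1.** *Under Assumptions 2.1 and 2.2, for every $\varepsilon\in(0,1)$ there is a randomized policy with deadline $1+\varepsilon$ and value at least $\mathrm{OPT}-\varepsilon$. Its total computation time is $g\cdot|I|^{O(K^2)}$, where $g$ depends only on $\varepsilon,M,N,K,W,\kappa$.*

*Proof.* Apply Lemmas A.1 and A.2, and let $\pi$ be within $\varepsilon$ of optimal for the reduced instance.

Each closing in the opening phase is a hit with probability at least $\eta$, so the expected number of closings is at most $S/\eta$. Give up if more than $S/(\eta\varepsilon)$ are needed. This has probability at most $\varepsilon$, and (5) bounds the time spent by $\varepsilon$.

Given any completed opening phase, Lemmas B.1 and B.2 show that some feasible plan has value at least $V-O(\varepsilon)$. The enumeration finds a plan that is as good, up to computing values to accuracy $\varepsilon$. Lemma B.3 executes it. Averaging over the opening phase and the choice of scale gives value $\mathrm{OPT}-O(\varepsilon)$ with deadline $1+3\varepsilon$. Now rescale $\varepsilon$.

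The cap $R(c_e)$ is at most a parameter-dependent multiple of $|I|$. Single-use sources have at most $|I|$ outputs, and repeatable ones have at most $K$. Up to a parameter-dependent factor, each block therefore has $|I|^{O(K^2)}$ states. Posteriors and types are computed by Bayes' rule and backward recursion. The number of plans depends only on the parameters, and each requires one linear program of polynomial size. ∎

**Proof of Corollary 6.2.** Take $\varepsilon\le1/10$. The policy of Theorem 6.1 makes at most $(1+\varepsilon)B$ calls, and $O_\varepsilon(\ln(2B))$ calls on any one block.

Mark each block independently with probability $3\varepsilon$, and simulate the marked blocks from their priors. The resulting run is independent of the marks. Given this run, the number of real calls has mean at most $(1-2\varepsilon)B$ and variance $O_\varepsilon(B\ln(2B))$. For $B\ge B_0(\varepsilon)$, Chebyshev's inequality shows that it exceeds $B$ with probability at most $\varepsilon$. Give up before this happens. A recommended block is marked with probability at most $3N\varepsilon$, so the total loss is $O(\varepsilon)$.

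For $B<B_0$, apply Theorem 6.1 with accuracy $\min\{\varepsilon,1/B_0\}$. Its extra budget is then less than one call. Finally rescale $\varepsilon$. ∎

**Proof of Theorem 6.3.** Partition $\mathbb Z^d$ into cubes of side $m$, with a uniformly random shift. Let $\Sigma'$ be $\Sigma$ with all covariances between different cubes set to zero. It also satisfies (4). We show that each of the two priors can simulate the other.

Let $r(x)$ be the distance from $x$ to the complement of its cube. Call $x$ *interior* if $r(x)\ge b$, and put

$$\phi(x)=\tfrac\pi2\min\{1,r(x)/b\}.$$

Then $|\phi(x)-\phi(x')|\le\frac\pi2\min\{1,|x-x'|/b\}$. If $x,x'$ lie in different cubes, the same bound holds for $\phi(x)$ itself.

Let $P$ and $C$ be the diagonal matrices with entries $\sin\phi(x)$ and $\cos\phi(x)$. For $\Lambda\in\{\Sigma,\Sigma'\}$, the matrix $\Lambda-P\Lambda P-C\Lambda C$ has blocks

$$\Lambda(x,x')\big(1-\cos(\phi(x)-\phi(x'))\big).$$

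By the row-sum bound and (4), this matrix and $P(\Sigma-\Sigma')P$ both have norm at most $\zeta_b\sigma^2$, where

$$\zeta_b=\frac{\pi K}{2}\sum_{z\in\mathbb Z^d}\frac{\min\{1,|z|/b\}}{(1+|z|)^{d+1}}\longrightarrow0\quad\text{as }b\to\infty.$$

For either ordering $(\Lambda,\Lambda')$ of $\Sigma$ and $\Sigma'$, it follows that

$$P\Lambda P\preceq\Lambda'+2\zeta_b\sigma^2\mathrm{Id}\preceq(1+2K\zeta_b)\Lambda'.$$

Given $\rho\in(0,1)$, choose $b$ so that $(1-\rho)^2(1+2K\zeta_b)\le1$. If $Y\sim\mathcal N(\mu,\Lambda)$, sample an independent centered Gaussian vector $G$ with covariance $\Lambda'-(1-\rho)^2P\Lambda P$, and set

$$Y'=\mu+(1-\rho)P(Y-\mu)+G.$$

Then $Y'\sim\mathcal N(\mu,\Lambda')$. Each coordinate of $Y'$ is computed from the same coordinate of $Y$, so every policy for $Y'$ can be run on $Y$ with the same calls.

At an interior design, each coordinate of $Y'-Y$ is centered Gaussian with variance at most $2\rho K\sigma^2$. By (1) and the Gaussian maximal inequality, transferring a recommendation of interior designs loses at most

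$$2M\sigma\sqrt{\rho K\ln(2nM)}$$

in expectation.

First transfer a nearly optimal policy from $\Sigma$ to $\Sigma'$. The law of its simulated run does not depend on the shift. It therefore recommends a non-interior design with probability at most $2Ndb/m$. Choose $\rho$ of order $\varepsilon^2$, then $b$, and then $m\ge2Ndb/\varepsilon$. Consider the model $\Sigma'$ with non-interior objectives set to zero. Averaged over shifts, its optimal value is at least

$$\mathrm{OPT}-O\big(\varepsilon(1+\sigma\sqrt{\ln n})\big).$$

Its cubes are independent blocks of bounded size.

It remains to make their priors finite. On each cube, $(Y-\mu)/\sigma$ has bounded dimension and a covariance with eigenvalues bounded above and below. Truncate its coordinates to $[-1/h,1/h]$, round them to a grid of mesh $h$, and add independent uniform noise within the grid cells. This changes the law by at most a constant times $h$ in total variation, because the Gaussian density has an integrable gradient and bounded second moments.

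Take $h$ to be a sufficiently small constant multiple of $\varepsilon/n$. Rounding and adding noise act coordinatewise, so policies transfer in both directions between the continuous and discrete models at a loss of $O(\varepsilon(1+\sigma))$. The discrete tables have polynomial size, and their probabilities can be computed to the required accuracy in polynomial time.

Apply Theorem 6.1 to these blocks, and transfer the resulting policy back to $\Sigma$. Rescaling $\varepsilon$ completes the proof. ∎
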